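\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Fn}{\mathcal{F}_{\nu}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}

\title{When Large-Scale Wavelet Coefficients Stop Being Gaussian: Sharp Double Scaling Thresholds for Smooth Functions of Long-Memory Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X=A(G)$, where $G$ is a stationary Gaussian process whose covariance decays regularly like $t^{-\beta}$, $0<\beta<1$, and $A$ is smooth, of Hermite rank one, with derivatives of at most exponential growth. Liu, Sheu and Wu found, under a comparison hypothesis, that the second-order scattering transform of $X$ behaves as for a Gaussian input when its scale parameters obey the coupling rule $1<j_2/j_1<1/(1-\beta)$. We ask when this holds for \emph{every} statistic of the $2^{j_2-j_1}$ sampled wavelet coefficients of scale $2^{j_1}$ in a window of length $2^{j_2}$. For Schwartz wavelets with nonnegative Fourier transform and stable integer translates, we find in the following cases the value $\rho$ of $j_2/j_1$ at which the total variation distance from these coefficients to the centered Gaussian laws passes from $0$ to $1$. If the second Hermite coefficient of $A$ is nonzero, then $\rho=1+\beta$, unless the frequency band of the wavelet is sum-free, in which case $\rho=\min\{1/(1-\beta),1+2\beta\}$. If $A$ is odd with nonzero third Hermite coefficient, then $\rho=1+2\beta$. In the sum-free case with $\beta<1/2$, the coupling rule is therefore the exact threshold for all statistics at once. At this threshold, the distance to the Gaussian law with the same covariance converges to the distance between Brownian motion and a mixed fractional Brownian motion.

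\medskip
\noindent\emph{Keywords:} long-range dependence; wavelet transform; scattering transform; total variation; Malliavin calculus; mixed fractional Brownian motion.

\noindent\emph{MSC:} Primary 60F05, 60H07; Secondary 60G22, 42C40.
\end{abstract}

\section{Introduction}

The scattering transform (ST) \cite{Mallat} describes a signal $X$ by alternating wavelet convolutions and absolute values. With $\psi_j=2^{-j}\psi(2^{-j}\cdot)$, its second layer is
\[
U[j_1,j_2]X=\big||X\star\psi_{j_1}|\star\psi_{j_2}\big|.
\]
This layer summarizes the wavelet coefficients of scale $2^{j_1}$ over a time of order $2^{j_2}$, and it is used to tell non-Gaussian signals from Gaussian ones \cite{BMBM}. Limit theorems for Gaussian inputs can be found in \cite{BMBM,LSW2,LSW3}.

Liu, Sheu and Wu \cite{LSW} considered $X=A(G)$, where $G$ is a Gaussian process with spectral singularity $|\lambda|^{\beta-1}$ and the first Hermite coefficient $C_{A,1}$ of $A$ is nonzero. Under a comparison hypothesis supported by simulations, they showed that $U[j_1,j_2]X$ has the same double scaling limit as the ST of $C_{A,1}G$ when
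\begin{equation}\label{rule}
1<\liminf_{j_1\to\infty}\frac{j_2}{j_1}\le\limsup_{j_1\to\infty}\frac{j_2}{j_1}<\frac1{1-\beta}.
\end{equation}
Clausel, Roueff and Taqqu \cite{CRT} proved a reduction principle of the same kind for the scalogram, which is the mean square of the coefficients. If $C_{A,1}C_{A,2}\ne0$, their critical exponent corresponds again to $1/(1-\beta)$. Each of these results concerns one statistic. Joint limits of a fixed number of coefficients were obtained in \cite{CRTT}.

In this paper we ask whether the ST overlooks something under \eqref{rule}, or whether the coefficients that it summarizes really are Gaussian. We sample the wavelet transform at its natural step and consider the whole vector
\begin{equation}\label{vector}
\big(X\star\psi_{j_1}(2^{j_1}k)\big)_{1\le k\le N},\qquad N=\lfloor2^{j_2-j_1}\rfloor.
\end{equation}
If this vector is close in total variation to a Gaussian one, then no network built on it can detect that the input is non-Gaussian.

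The answer depends on an additive property of the band $\mathcal B=\{\lambda:\hat\psi(\lambda)\ne0\}$. Call $\mathcal B$ \emph{sum-free} if $\lambda_1+\lambda_2\notin\mathcal B$ whenever $\lambda_1,\lambda_2\in\mathcal B$. A band contained in one open octave $\{a<|\lambda|<2a\}$ is sum-free. We treat the following three cases.
\begin{center}
\begin{tabular}{cll}
\toprule
Case & Condition & Threshold $\rho$\\
\midrule
(a) & $C_{A,2}\ne0$ and $\mathcal B$ is not sum-free & $1+\beta$\\
(b) & $C_{A,2}\ne0$ and $\mathcal B$ is sum-free & $\min\{1/(1-\beta),\,1+2\beta\}$\\
(c) & $A-C_{A,0}$ is odd and $C_{A,3}\ne0$ & $1+2\beta$\\
\bottomrule
\end{tabular}
\end{center}
Under the regularity Assumptions \ref{as:A}--\ref{as:psi}, Theorem \ref{thm:main} shows that \eqref{vector} is asymptotically Gaussian in total variation if $\limsup j_2/j_1<\rho$. If $\liminf j_2/j_1>\rho$, it is asymptotically singular with respect to all centered Gaussian laws.

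Since $1+\beta<1/(1-\beta)$, in case (a) non-Gaussianity becomes detectable strictly inside the range \eqref{rule}. In case (b) with $\beta\le1/2$, the upper end of \eqref{rule} is the true limit of detection. For $\beta<1/2$, Theorem \ref{thm:crit} describes this transition exactly: the distance converges to that between a Brownian motion $B$ and $B+\varsigma B^H$, where $B^H$ is an independent fractional Brownian motion with $H=1-\beta/2$. The change of regime at $\beta=1/2$ thus corresponds to Cheridito's threshold $H=3/4$ for the equivalence of these two laws \cite{Cheridito}. Our hypotheses are stronger than the regularity assumed in \cite{LSW}. We do not treat nonsmooth $A$, functions $A$ outside cases (a)--(c), or unsampled coefficients.

The closest analogue that we know is the transition from Wishart to Gaussian matrices \cite{BDER,JL}, whose critical profile was found in \cite{RR}. Brennan, Bresler and Huang \cite{BBH} showed that this threshold moves when the observed entries form a triangle-free graph. Sum-free bands play a similar role here; that they carry no third cumulant is familiar from bispectral analysis \cite{Brillinger}. High-dimensional normal approximations for functionals of Gaussian processes, in other distances, are given in \cite{BK}.

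Our upper bound uses Gaussian interpolation and the iterated covariance operators of Nourdin and Peccati \cite{NP}, with a localized integration by parts in the spirit of \cite{BC}. For the critical profile we condition on the lowest frequencies of $G$ and show that they act as a stochastic volatility. This picture is used heuristically in cosmology \cite{Dalal}.

Section \ref{sec:pre} contains the assumptions and four lemmas. The main results are stated in Section \ref{sec:main} and deduced there from three propositions, which are proved in Section \ref{sec:proof}. The lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Subordinated Gaussian processes}

Let $G$ be a measurable, centered, stationary Gaussian process with unit variance and covariance $R_G(t)=\int e^{i\lambda t}f_G(\lambda)d\lambda$, and let $X=A(G)$. With the Hermite polynomials $H_n$, write
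\[
A=\sum_{n\ge0}C_{A,n}\frac{H_n}{\sqrt{n!}},\qquad a_n=\E A^{(n)}(G(0))=\sqrt{n!}\,C_{A,n}.
\]

\begin{Assumption}\label{as:A}
The function $A$ is smooth, $|A^{(n)}(z)|\le C_ne^{C_n|z|}$ for every $n\ge0$, and $C_{A,1}\ne0$.
\end{Assumption}

\begin{Assumption}\label{as:G}
For some $\beta\in(0,1)$, $f_G(\lambda)=C_G(\lambda)|\lambda|^{\beta-1}$, where $C_G$ is bounded and continuous and $C_G(0)>0$. For large $t$, $R_G$ is continuously differentiable, and as $t\to\infty$,
\[
R_G(t)\sim c_Gt^{-\beta},\qquad R_G'(t)=O(t^{-1-\beta}),\qquad c_G=2\Gamma(\beta)\cos(\pi\beta/2)C_G(0).
\]
\end{Assumption}

\begin{Example}
Assumption \ref{as:G} holds for $R_G(t)=(1+t^2)^{-\beta/2}$ and for fractional Gaussian noise of index $1-\beta/2$. The functions $e^z$ and $\tanh z$ satisfy Assumption \ref{as:A}. The first has $C_{A,2}\neq0$, and the second belongs to case (c).
\end{Example}

\subsection{The sampled wavelet transform}

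Let $\hat\psi(\lambda)=\int e^{-i\lambda t}\psi(t)dt$.

\begin{Assumption}\label{as:psi}
The wavelet $\psi$ is a real, even Schwartz function with $\hat\psi\ge0$, $\hat\psi(0)=0$, and $\sum_{n\in\mathbb Z}\hat\psi(\lambda+2\pi n)^2>0$ for every $\lambda$.
\end{Assumption}

\begin{Example}
The Mexican hat and the real Morlet wavelet satisfy Assumption \ref{as:psi} with $\mathcal B=\R\setminus\{0\}$. A smooth even $\hat\psi\ge0$ with $\mathcal B=\{7\pi/4<|\lambda|<7\pi/2\}$ satisfies it with a sum-free band.
\end{Example}

From now on, Assumptions \ref{as:A}--\ref{as:psi} and one of the cases (a)--(c) are in force, $j_1$ is large, and $j_2=j_2(j_1)\ge j_1$ is real. Constants $c,C>0$ may depend on $A$, $G$ and $\psi$, but not on $j_1$, $j_2$ or any time index. Total variation is invariant under scaling, so we divide $A$ by $C_{A,1}$ and assume $a_1=1$. Put
\[
L=2^{j_1},\qquad\ep=L^{-\beta/2},\qquad G_s=G(Ls),\qquad\psi^k(s)=\psi(s-k).
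\]
The normalized vector \eqref{vector} and its linear part are $W=(W_k)_{k\le N}$ and $\xi=(\xi_k)_{k\le N}$, where
\[
W_k=\ep^{-1}\int\psi^k(s)A(G_s)\,ds,\qquad\xi_k=\ep^{-1}\int\psi^k(s)G_s\,ds.
\]
Let $\Sigma_0=\Cov\xi$, and let $Z$ be a centered Gaussian vector with $\Cov Z=\Cov W$. The rescaled covariance $r(s)=\ep^{-2}R_G(Ls)$ has spectral density $f(\lambda)=C_G(\lambda/L)|\lambda|^{\beta-1}$ and satisfies $|r(s)|\le\min\{\ep^{-2},C|s|^{-\beta}\}$. Put
\[
g=\psi\star r,\qquad\la t\ra=1+|t|,\qquad w(t)=\la t\ra^{-1-\beta},\qquad\tau=\ep^2\Big(1+\int_{-1}^1r^2\Big).
\]
Then $\tau$ is $O(\ep^2)$, $O(\ep^2\log L)$ or $O(L^{\beta-1})$ for $\beta<1/2$, $\beta=1/2$ or $\beta>1/2$, respectively. We use $\la s+t\ra\le\la s\ra\la t\ra$ and the rapid decay of $\psi$ without comment.

\begin{Lemma}\label{lem:kernel}
For $\alpha\in(0,1)$ and all $t$, $\int\la s\ra^{-4}|t-s|^{-\alpha}ds\le C_\alpha\la t\ra^{-\alpha}$. For $|t|\ge1$,
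\begin{equation}\label{osc}
\int\la s\ra^{-4}|r(t-s)-r(t)|\,ds\le Cw(t).
\end{equation}
Moreover, $\Sigma_0\ge c_0I$ for a constant $c_0>0$, and
\[
|g|\le Cw,\qquad|(\Sigma_0)_{kl}|\le Cw(k-l),\qquad|(\Cov W-\Sigma_0)_{kl}|\le C\tau w(k-l).
\]
\end{Lemma}

Write $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. Pinsker's inequality gives the standard dimension-free bound (see also \cite{DMR})
\begin{equation}\label{gaussTV}
\TV\big(\mathcal N(\mu,\Sigma_1),\mathcal N(0,\Sigma_2)\big)\le C_c\big(|\mu|+\|\Sigma_1-\Sigma_2\|_{\HS}\big)\qquad\text{if }\Sigma_2\ge cI.
\end{equation}
In particular,
\begin{equation}\label{Zxi}
\TV(Z,\xi)\le C\sqrt N\,\tau.
\end{equation}
The next lemma identifies a cumulant that reveals non-Gaussianity in each case.

\begin{Lemma}\label{lem:cum}
In case (a), $|\cum(W_k,W_k,W_k)|\ge c\ep$. In case (b), there is a constant $n_0$ such that $\cum(W_k,W_k,W_l,W_l)\ge c\ep^2|k-l|^{-\beta}$ for $|k-l|\ge n_0$. In case (c), $|\cum(W_k,W_k,W_k,W_k)|\ge c\ep^2$.
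\end{Lemma}

\subsection{Malliavin calculus and a splitting of frequencies}

Let $\mathfrak H$ be the Hilbert space of $G$, and let $e_s\in\mathfrak H$ represent $G_s$, so that $\la e_s,e_t\ra=\ep^2r(s-t)$. Denote by $D$ and $\delta$ the Malliavin derivative and the divergence, and put $\|F\|_{i,p}=\sum_{a=0}^i\|D^aF\|_p$. For $p\ge2$ and variables with values in a Hilbert space,
\begin{equation}\label{meyer}
\|F-\E F\|_p\le C_p\|DF\|_p,\qquad\|\delta U\|_{i,p}\le C_{i,p}\|U\|_{i+1,p},
\end{equation}
with constants independent of that space \cite[Section 1.5]{Nualart}. We write $F\preceq x$ if $\|F\|_{i,p}\le C_{i,p}\,x$ for all $i$ and $p$. If $F\preceq x$ and $F'\preceq x'$, then $FF'\preceq xx'$. For a random array $u=(u_{\mathbf k})$, put
\[
\|u\|_*^2=\sum_{\mathbf k}\|u_{\mathbf k}\|_{3,16}^2.
\]
For a function $\kappa$ on $\R$, put $[\kappa]_q^2=\iint|\kappa(s)\kappa(t)|\,|s-t|^{-q\beta}ds\,dt$. Note that $[\la\cdot-k\ra^{-2}]_q\le C$ if $q\beta<1$.

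\begin{Lemma}\label{lem:fluct}
Let $G^1,\dots,G^n$ be jointly Gaussian copies of $(G_s)$, let $A_1,\dots,A_n$ be smooth functions with the growth in Assumption \ref{as:A}, and let
\[
F=\int_{\R^n}\kappa(s)\prod_{i=1}^nA_i(G^i_{s_i})\,ds,\qquad\kappa\in L^1(\R^n).
\]
(i) If $\kappa_i$ is the $i$-th marginal of $|\kappa|$, then $F-\E F\preceq\ep\sum_i[\kappa_i]_1$.

\noindent(ii) If $n=1$ and the Hermite expansion of $A_1$ has no term of degree less than $d$, then $F\preceq\ep^q[\kappa]_q$ for every real $q\in[1,d]$.
\end{Lemma}

We call $q$ \emph{admissible} if $q=1$ in cases (a) and (b), and if $q\in[1,2]$ and $q\beta<1$ in case (c). Part (ii) applies to $A'-1$ with every admissible $q$.

We call $\nu\ge0$ \emph{admissible} if $\hat\psi=0$ on $[-\nu,\nu]$. The value $\nu=0$ is always admissible. If $\mathcal B$ is sum-free, then all small $\nu$ are admissible, because $\mathcal B$ is open. Let $\zeta_s$ be the part of $G_s$ with frequencies in $[-\nu,\nu]$, and let $\Fn=\sigma(\zeta)$. Let $\Pi$ be the projection of $\mathfrak H$ onto the other frequencies, and put
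\[
r_\nu(s)=\int_{|\lambda|>\nu}e^{i\lambda s}f(\lambda)\,d\lambda.
\]
For admissible $\nu$ we have $\psi\star r_\nu=g$, and $h_k=D\xi_k$ lies in $\Pi\mathfrak H$. With an independent standard Gaussian vector $z$, define
\[
\mu=\E[W\mid\Fn],\qquad\Sigma=\Cov(W\mid\Fn),\qquad Z^\nu=\mu+\Sigma^{1/2}z.
\]
Thus $Z^0$ has the law of $Z$.

By the chain rule and Lemmas \ref{lem:kernel} and \ref{lem:fluct},
\begin{equation}\label{M}
\la DW_k,h_l\ra=(\Sigma_0+M)_{kl},\qquad M_{kl}=\int\psi^k(s)g(s-l)\big(A'(G_s)-1\big)ds\preceq\ep\,w(k-l).
\end{equation}
Let $c_1=c_0/(2\sum_{n\in\mathbb Z}w(n))$ and $Q=\sum_{k,l\le N}\big(M_{kl}/(c_1w(k-l))\big)^{16}$. Schur's test and \eqref{M} give
\begin{equation}\label{Q}
\|M\|_{\mathrm{op}}\le\tfrac12c_0Q^{1/16},\qquad\text{and}\qquad Q\preceq\ep^8\ \text{ if }N\le\ep^{-4}.
\end{equation}
The last lemma removes derivatives from a test function at a cost independent of $N$.

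\begin{Lemma}\label{lem:ibp}
Let $N\le\ep^{-4}$, let $\nu$ be admissible, and let $i\in\{1,2,3\}$. Let $u$ be a random element of $(\R^N)^{\otimes i}$, with all norms $\|\cdot\|_{a,p}$ finite, that vanishes on $\{Q>1/2\}$. Let $\varphi$ be a smooth function on $\R^N$ with bounded derivatives and $|\varphi|\le1$, which may depend on $\Fn$ and $z$. Then
\[
\big|\E\la\nabla^i\varphi(W),u\ra\big|\le C\|u\|_*.
\]
The same bound holds with $\xi+\theta(W-\xi)$ in place of $W$, uniformly in $\theta\in[0,1]$.
\end{Lemma}

\section{Main Results}\label{sec:main}

The transition is governed by
\[
\Delta=\begin{cases}
\ep^2N&\text{in case (a)},\\
\ep^4N\sum_{n=1}^Nn^{-2\beta}&\text{in case (b)},\\
\ep^4N&\text{in case (c)}.
\end{cases}
\]
We first approximate $W$ by the conditionally Gaussian vector $Z^\nu$.

\begin{Proposition}\label{prop:upper}
Let $N\le\ep^{-4}$, let $\nu$ and $q$ be admissible, and put
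\[
\omega=\ep^{2q}\sup_{t\in\R}\sum_{k=1}^N\int|\psi^k(s)|\,r_\nu(t-s)^2ds.
\]
With a constant $C$ independent of $\nu$,
\[
\TV(W,Z^\nu)^2\le\begin{cases}CN\ep^2(1+\omega^2)&\text{in case (a)},\\ CN\ep^2(\ep^2+\omega+\omega^2)&\text{in cases (b) and (c)}.\end{cases}
\]
For $\nu=0$, one may replace $\omega$ by $0$ if $\beta>1/2$, and also in case (c) if $\beta<1/3$.
\end{Proposition}

Taking $\nu$ of order $1/N$ leads to the critical behavior. Let $B$ and $B^H$ be independent standard Brownian and fractional Brownian motions on $[0,1]$, with $H=1-\beta/2$.

\begin{Proposition}\label{prop:crit}
In case (b), let $\beta<1/2$ and $\ep^2N^{1-\beta}\to\Lambda\in(0,\infty)$. Put
\begin{equation}\label{varsigma}
\varsigma^2=\frac{8c_G\Lambda}{(1-\beta)(2-\beta)}\,\frac{C_{A,2}^2}{C_{A,1}^2}.
\end{equation}
Then $\TV(W,\xi)\to\TV(B,B+\varsigma B^H)$. Moreover, $\Psi_0(W)$ converges in law to $\mathcal N(0,1+\varsigma^2)$, where $\Psi_0(x)=(2N)^{-1/2}(x^\top\Sigma_0^{-1}x-N)$.
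\end{Proposition}

\begin{Proposition}\label{prop:lower}
Let $\eta>0$. If along a sequence $j_1\to\infty$ there are centered Gaussian vectors $Z'$ with $\TV(W,Z')\le1-\eta$, then $\Delta$ is bounded along this sequence.
\end{Proposition}

These propositions, proved in Section \ref{sec:proof}, give our main results.

\begin{Theorem}\label{thm:main}
Suppose that Assumptions \ref{as:A}--\ref{as:psi} and one of the cases (a)--(c) hold, and let $j_1\to\infty$.
\begin{enumerate}
\item[(i)] If $\Delta\to0$, then $\TV(W,Z)\to0$. This holds in particular if $\limsup j_2/j_1<\rho$.
\item[(ii)] If $\Delta\to\infty$, then $\inf_{Z'}\TV(W,Z')\to1$, where $Z'$ ranges over all centered Gaussian vectors in $\R^N$. This holds in particular if $\liminf j_2/j_1>\rho$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The statements about $\rho$ follow from $\ep^2=2^{-\beta j_1}$ and $N=\lfloor2^{j_2-j_1}\rfloor$. Part (ii) is Proposition \ref{prop:lower}. For (i), note that eventually $N\le\ep^{-4}$, and apply Proposition \ref{prop:upper} with $\nu=0$. This settles $\beta>1/2$, and also $\beta<1/3$ in case (c). Since $\sum_{k\le N}|\psi^k|$ is bounded and has integral $O(N)$,
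\[
\omega\le C\ep^{2q}N^{1-2\beta}\quad(\beta<1/2),\qquad\omega\le C\ep^{2q}\log(NL)\quad(\beta=1/2).
\]
In case (a), $N\le\ep^{-2}$ gives $\omega\le C$. In case (c) with $1/3\le\beta\le1/2$, the choice $q=7/4$ gives $\omega\le C\ep^2$. In case (b) with $\beta<1/2$, we have $N\ep^2\omega\le C\Delta$ and $\omega\le C\Delta^{1/2}$. In all these situations $\TV(W,Z)^2\le C\Delta$. In case (b) with $\beta=1/2$, the bound is $CN\ep^4\log(NL)$. This is $O(\Delta)$ if $N\ge\sqrt L$, and $O(L^{-1/2}\log L)$ otherwise.
\end{proof}

Under the hypotheses of Proposition \ref{prop:crit} we have $\sqrt N\tau\to0$. Hence \eqref{Zxi} yields the following result.

\begin{Theorem}\label{thm:crit}
Suppose that Assumptions \ref{as:A}--\ref{as:psi} hold, $C_{A,2}\ne0$, $\mathcal B$ is sum-free, and $\beta<1/2$. If $j_1\to\infty$ and $2^{(1-\beta)j_2-j_1}\to\Lambda\in(0,\infty)$, then, with $\varsigma$ given by \eqref{varsigma},
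\[
\TV(W,Z)\longrightarrow\TV\big(B,\,B+\varsigma B^{1-\beta/2}\big).
\]
\end{Theorem}

The two laws on the right are distinct, and they are equivalent because $H>3/4$ \cite{Cheridito}. The limit therefore lies strictly between $0$ and $1$.

The approximation in \cite{LSW} replaces $X$ by $C_{A,1}G$, whose covariance differs from that of $X$. It has its own threshold.

\begin{Corollary}
Under the hypotheses of Theorem \ref{thm:main}, put $\rho'=\min\{\rho,3-2\beta\}$. Then $\TV(W,\xi)$ tends to $0$ if $\limsup j_2/j_1<\rho'$, and to $1$ if $\liminf j_2/j_1>\rho'$.
\end{Corollary}

\begin{proof}
Since $\rho\le1+2\beta$, the first claim follows from Theorem \ref{thm:main}(i) and \eqref{Zxi}. The second follows from Theorem \ref{thm:main}(ii) if $\rho'=\rho$. Otherwise, delete coordinates so that $j_2/j_1$ converges to a point of $(3-2\beta,\rho)$. Then $\TV(W,Z)\to0$. The variables $|Z|^2$ and $|\xi|^2$ have variance $O(N)$. Choose $n\in\{2,3\}$ with $C_{A,n}\neq0$. Since $f_G^{\star n}$ is bounded below near $0$, the means of these variables differ by at least
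\[
NC_{A,n}^2\,\ep^{-2}\int\hat\psi(L\lambda)^2f_G^{\star n}(\lambda)\,d\lambda\ge cNL^{\beta-1}.
\]
As $\sqrt NL^{\beta-1}\to\infty$, Chebyshev's inequality gives $\TV(Z,\xi)\to1$.
\end{proof}

\section{Proofs of Propositions \ref{prop:upper}, \ref{prop:crit} and \ref{prop:lower}}\label{sec:proof}

\subsection{Proof of Proposition \ref{prop:upper}}

For $a\in[0,1]$, let $G^{(a)}=\zeta+a(G-\zeta)+\sqrt{1-a^2}\,\widetilde G$, where $\widetilde G$ is an independent copy of $G-\zeta$. Put $P_aF=\E[F(G^{(a)})\mid G]$ and
\[
\Gamma(F,F')=\int_0^1\la P_aDF,\Pi DF'\ra\,da.
\]
The Gaussian covariance identity \cite[Section 2.9]{NP}, applied with $\zeta$ fixed, reads
\begin{equation}\label{covid}
\Cov(F,F'\mid\Fn)=\E[\Gamma(F,F')\mid\Fn].
\end{equation}
Conditioning on $G$ does not increase the norms $\|\cdot\|_{i,p}$. Hence $\Gamma(F,F')\preceq xx'$ if $F\preceq x$ and $F'\preceq x'$. Define $\Gamma_{kl}=\Gamma(W_k,W_l)$ and $\Gamma_{klm}=\Gamma(\Gamma_{kl},W_m)$. Lemma \ref{lem:fluct} gives $W_k\preceq1$, and so $\Gamma_{kl}\preceq1$.

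\medskip
\noindent{\bf $\bullet$ Interpolation.} We claim that
\begin{equation}\label{abstract}
\TV(W,Z^\nu)\le C\|(\Gamma_{klm})\|_*+C\ep^4.
\end{equation}
Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Put $\chi=\vartheta(2Q)$ and $\Omega_0=\{\E[Q\mid\Fn]\le1\}$. By \eqref{Q}, $1-\chi\preceq\ep^8$ and $P(\Omega_0^c)\le C\ep^8$.

On $\Omega_0$, Jensen's inequality gives $\|\E[M\mid\Fn]\|_{\mathrm{op}}\le c_0/2$. For $x\in\R^N$, it follows that
\[
\Cov(x\cdot W,x\cdot\xi\mid\Fn)=x^\top\big(\Sigma_0+\E[M\mid\Fn]\big)x\ge\tfrac12x^\top\Sigma_0x.
\]
Since $\xi$ is independent of $\Fn$, the Cauchy--Schwarz inequality shows that $\Sigma\ge\Sigma_0/4$ on $\Omega_0$.

Let $\varphi$ be smooth with bounded derivatives and $|\varphi|\le1$. Put
\[
W^\theta=\mu+\sqrt\theta\,(W-\mu)+\sqrt{1-\theta}\,\Sigma^{1/2}z,\qquad\Phi(\theta)=\E[1_{\Omega_0}\chi\,\varphi(W^\theta)].
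\]
Below, derivatives of $\varphi$ are evaluated at $W^\theta$. Integration by parts in $z$, and \eqref{covid} with $F=W_k$, give
\[
2\Phi'(\theta)=\E\,1_{\Omega_0}\Big[\theta^{-1/2}\sum_k\partial_k\varphi\,\Gamma(W_k,\chi)+\sum_{k,l}\chi\,\partial_{kl}\varphi\,(\Gamma_{kl}-\Sigma_{kl})\Big].
\]
Since $\Sigma_{kl}=\E[\Gamma_{kl}\mid\Fn]$, a second use of \eqref{covid} yields
\[
2\Phi'(\theta)=\E\,1_{\Omega_0}\Big[\theta^{-1/2}\la\nabla\varphi,u^1\ra+\la\nabla^2\varphi,u^2\ra+\theta^{1/2}\la\nabla^3\varphi,u^3\ra\Big],
\]
where $u^1_k=\Gamma(W_k,\chi)$, $u^2_{kl}=\Gamma(\Gamma_{kl},\chi)$ and $u^3_{klm}=\chi\Gamma_{klm}$. These arrays vanish on $\{Q>1/2\}$, and
\[
\|u^1\|_*+\|u^2\|_*\le CN\ep^8\le C\ep^4,\qquad\|u^3\|_*\le C\|(\Gamma_{klm})\|_*.
\]
It remains to check that $|\E\,1_{\Omega_0}\la\nabla^i\varphi,u^i\ra|\le C\|u^i\|_*$. For $\theta\ge1/2$, this is Lemma \ref{lem:ibp} applied to
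\[
x\mapsto1_{\Omega_0}\,\varphi\big(\mu+\sqrt\theta(x-\mu)+\sqrt{1-\theta}\,\Sigma^{1/2}z\big).
\]
For $\theta<1/2$, integrate over $z$ first. With the Hermite tensor $\mathbf H_i(z)$ of order $i$,
\[
\E_z\nabla^i\varphi(W^\theta)=\big((1-\theta)^{-1/2}\Sigma^{-1/2}\big)^{\otimes i}\,\E_z[\varphi(W^\theta)\mathbf H_i(z)].
\]
By Bessel's inequality, the last expectation has Euclidean norm at most $\sqrt{i!}$. The required bound follows because $\Sigma\ge c_0I/4$ on $\Omega_0$. Integrating over $\theta$ and removing $1_{\Omega_0}\chi$ proves \eqref{abstract}.

\medskip
\noindent{\bf $\bullet$ The structure of $\Gamma_{klm}$.} For jointly Gaussian and jointly stationary copies $G^1,G^2,G^3$ of $(G_s)$, define
\begin{gather*}
V^i_k(t)=\int\psi^k(s)\,r_\nu(t-s)A'(G^i_s)\,ds,\\
Y_{klm}(G^1,G^2,G^3)=\ep\int\psi^l(t)A''(G^2_t)\,V^1_k(t)V^3_m(t)\,dt.
\end{gather*}
We have
\[
\Gamma_{kl}=\int_0^1\!\!\iint\psi^k(s)\psi^l(t)\,r_\nu(s-t)\,P_a[A'(G_s)]\,A'(G_t)\,ds\,dt\,da.
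\]
Let $G^{(b,a)}$ be obtained from $G^{(b)}$ as $G^{(a)}$ was obtained from $G$, with a new independent copy. Differentiating the last formula and using $\Pi DP_a=aP_a\Pi D$, we get
\[
\Gamma_{klm}=\int_0^1\!\!\int_0^1\E\big[Y_{klm}(G^{(b,a)},G^{(b)},G)+a\,Y_{lkm}(G^{(b)},G^{(b,a)},G)\,\big|\,G\big]\,da\,db.
\]
It therefore suffices to bound $\|Y\|_*$ uniformly over the three copies.

In cases (b) and (c), $\E Y_{klm}=0$. In case (c), this holds because $Y$ changes sign when all three copies do. In case (b), joint stationarity gives a bounded function $\Xi$ such that
\[
\E Y_{klm}=\iint\Xi(x,y)\Big[\int\psi^k(t+x)\,\psi^l(t)\,\psi^m(t+y)\,dt\Big]dx\,dy.
\]
In Fourier variables, the bracket is an integral of $\hat\psi(\lambda_1)\hat\psi(\lambda_2)\hat\psi(\lambda_1+\lambda_2)$ against a phase. It vanishes because $\mathcal B$ is sum-free.

\medskip
\noindent{\bf $\bullet$ The general estimate.} Write $V^i_k(t)=g(t-k)+\ell^i_k(t)$, where $\ell^i_k$ is defined as $V_k^i$ is, with $A'-1$ in place of $A'$. Put $y_k(t)^2=\ep^{2q}\int|\psi^k(s)|r_\nu(t-s)^2ds$, so that $\sum_ky_k(t)^2\le\omega$. The inequality $2|xx'|\le x^2+x'^2$ gives
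\[
[\psi^k\,r_\nu(t-\cdot)]_q^2\le\int|\psi^k(s)|\,r_\nu(t-s)^2\int|\psi^k(s')|\,|s-s'|^{-q\beta}ds'\,ds\le C\ep^{-2q}y_k(t)^2.
\]
By Lemma \ref{lem:fluct}(ii), $\ell^i_k(t)\preceq y_k(t)$. Split $Y=Y^0+Y^1$, where
\[
Y^0_{klm}=\ep\int\psi^l(t)\,g(t-k)\,g(t-m)A''(G^2_t)\,dt.
\]
Lemmas \ref{lem:kernel} and \ref{lem:fluct} give
\[
Y^0_{klm}\preceq\ep\,w(k-l)w(m-l),\qquad Y^0_{klm}-\E Y^0_{klm}\preceq\ep^2w(k-l)w(m-l).
\]
For the other part,
\[
Y^1_{klm}\preceq\ep\int|\psi^l(t)|\big(w(t-k)y_m(t)+y_k(t)w(t-m)+y_k(t)y_m(t)\big)dt.
\]
Square these bounds, use the Cauchy--Schwarz inequality in $t$, and sum over $k,l,m$. The result is
\[
\|Y^0\|_*^2\le CN\ep^2,\qquad\|Y^0-\E Y^0\|_*^2\le CN\ep^4,\qquad\|Y^1\|_*^2\le CN\ep^2(\omega+\omega^2).
\]
In cases (b) and (c), $Y=(Y^0-\E Y^0)+(Y^1-\E Y^1)$. With \eqref{abstract}, this proves both stated bounds.

\medskip
\noindent{\bf $\bullet$ The case $\nu=0$ and $\beta>1/2$.} Here we regard $Y_{klm}$ as a triple integral with kernel
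\[
\kappa(s,t,u)=\ep\,\psi^k(s)\psi^l(t)\psi^m(u)\,r(t-s)\,r(t-u).
\]
By the first estimate of Lemma \ref{lem:kernel}, each marginal of $|\kappa|$ is at most $C\ep\la k-l\ra^{-\beta}\la m-l\ra^{-\beta}$ times a translate of $\la\cdot\ra^{-2}$. By Lemma \ref{lem:fluct}(i),
\[
Y_{klm}\preceq\ep\la k-l\ra^{-\beta}\la m-l\ra^{-\beta},\qquad Y_{klm}-\E Y_{klm}\preceq\ep^2\la k-l\ra^{-\beta}\la m-l\ra^{-\beta}.
\]
Since $\sum_n\la n\ra^{-2\beta}<\infty$, the bounds hold with $\omega=0$.

\medskip
\noindent{\bf $\bullet$ Case (c) with $\nu=0$ and $\beta<1/3$.} Let $T=W-\xi$. Lemma \ref{lem:fluct}(ii) with $d=q=3$ gives $T_k\preceq\ep^2$. By Lemma \ref{lem:ibp},
\[
\Big|\frac d{d\theta}\E[\chi\,\varphi(\xi+\theta T)]\Big|=\big|\E\la\nabla\varphi(\xi+\theta T),\chi T\ra\big|\le C\sqrt N\ep^2.
\]
Thus $\TV(W,\xi)\le C\sqrt N\ep^2$, and \eqref{Zxi} completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:crit}}

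Fix $K\ge1$ and put $\nu=K/N$. For large $j_1$, $3\nu$ is admissible. In this proof constants may depend on $\Lambda$, and those written $C_K$ may also depend on $K$. By Plancherel's theorem,
\[
\omega\le C\ep^2\int_{|\lambda|>\nu}f^2\le C\ep^2(N/K)^{1-2\beta}.
\]
Since $N\ep^4\to0$ and $\omega\to0$, Proposition \ref{prop:upper} gives
\begin{equation}\label{Kerror}
\limsup_{j_1\to\infty}\TV(W,Z^\nu)^2\le CK^{2\beta-1}.
\end{equation}
The low-frequency part satisfies
\begin{equation}\label{zeta}
\sigma_\zeta^2:=\E\zeta_s^2\le C_K/N,\qquad\|\zeta_s-\zeta_t\|_2\le C_KN^{-3/2}|s-t|.
\end{equation}
Put $u_k=a_2\zeta_k$ and $U=\mathrm{diag}(u_1,\dots,u_N)$. Then $\E\sum_ku_k^4\to0$, so $\|U\|_{\mathrm{op}}\to0$ in probability.

\medskip
\noindent{\bf $\bullet$ The conditional mean.} We have
\begin{equation}\label{condH}
\E[H_n(G_s)\mid\Fn]=\sigma_\zeta^nH_n(\zeta_s/\sigma_\zeta).
\end{equation}
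This process has spectrum in $[-n\nu,n\nu]$, so the terms of $A$ with $n\le3$ do not contribute to $\mu$. The other terms give $\E|\mu|^2\le CN\ep^{-2}\sigma_\zeta^8\to0$.

\medskip
\noindent{\bf $\bullet$ The conditional covariance.} Put $\alpha_s=\E[A'(G_s)\mid\Fn]$. Given $\Fn$, the variables $G_s$ and $G_t$ have variance $1-\sigma_\zeta^2$ and covariance $\ep^2r_\nu(s-t)$. Keeping the first term of the conditional Hermite expansion, we obtain
\[
\big\|\Cov(A(G_s),A(G_t)\mid\Fn)-\ep^2r_\nu(s-t)\alpha_s\alpha_t\big\|_2\le C\ep^4r_\nu(s-t)^2.
\]
By \eqref{condH} and the hypercontractive bound $\|H_n\|_4\le3^{n/2}\sqrt{n!}$, we have $\|\alpha_s-1-a_2\zeta_s\|_4\le C\sigma_\zeta^2$. With \eqref{zeta}, this gives $\|\alpha_s-1-u_k\|_4\le C_K\la s-k\ra/N$. Also, $|r_\nu(s)|\le C|s|^{-\beta}+C_KN^{-\beta}$. Integrating against $\ep^{-2}\psi^k(s)\psi^l(t)$ yields
\[
\big\|\Sigma_{kl}-(1+u_k)(1+u_l)(\Sigma_0)_{kl}\big\|_2\le C_K\big(N^{-1}\la k-l\ra^{-\beta}+\ep^2\la k-l\ra^{-2\beta}\big).
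\]
The sum of the squares is at most $C_K(N^{-2\beta}+\ep^4N\sum_{n\le N}n^{-4\beta})$. This tends to $0$, because $\sum_{n\le N}n^{-4\beta}=o(N^{1-2\beta})$. Hence $\|\Sigma-(I+U)\Sigma_0(I+U)\|_{\HS}\to0$ in probability.

Next, diagonalizing $\Sigma_0\ge c_0I$ shows that the commutators satisfy
\[
\|[U,\Sigma_0^{1/2}]\|_{\HS}\le(2\sqrt{c_0})^{-1}\|[U,\Sigma_0]\|_{\HS}.
\]
By \eqref{zeta},
\[
\E\|[U,\Sigma_0]\|_{\HS}^2\le C_KN^{-3}\sum_{k,l}|k-l|^2w(k-l)^2\to0.
\]
Therefore $\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-(I+U)^2\|_{\HS}\to0$ in probability. Applying \eqref{gaussTV} conditionally on $\Fn$, we conclude that
\begin{equation}\label{SV}
\TV\big(\Sigma_0^{-1/2}Z^\nu,(I+U)z\big)\to0.
\end{equation}

\medskip
\noindent{\bf $\bullet$ The likelihood ratio.} Since $\Sigma_0^{-1/2}\xi$ has the law of $z$, it remains to compare $(I+U)z$ with $z$. For $x\in[0,1]$, put
\[
B_N(x)=(2N)^{-1/2}\sum_{k\le Nx}(z_k^2-1),\qquad v_N(x)=\sqrt{2N}\,a_2\zeta_{Nx}.
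\]
By Donsker's theorem, $B_N$ converges in law to $B$. The spectral density of $v_N$ is supported in $[-K,K]$ and converges in $L^1$ to $2a_2^2\Lambda C_G(0)|\lambda|^{\beta-1}1_{\{|\lambda|\le K\}}$. Thus $v_N$ converges in law in $C^1[0,1]$ to the stationary Gaussian process $v$ with this density. Choose Skorokhod representations of the two sequences separately, and work on the product space.

Given $U$, the logarithm of the density of $(I+U)z$ relative to the standard Gaussian law, evaluated at $z$, is
\[
\sum_k\Big[u_k(z_k^2-1)+\tfrac12u_k^2(1-3z_k^2)+O\big(|u_k|^3(1+z_k^2)\big)\Big]
\]
when $\|U\|_{\mathrm{op}}\le1/2$. The density is a function of $(B_N,v_N)$. The first sum equals $v_N(1)B_N(1)-\int_0^1B_Nv_N'$. By the law of large numbers, the density converges in probability to
\[
\exp\Big(\int_0^1v\,dB-\frac12\int_0^1v^2\Big).
\]
All these variables have mean one, so the convergence holds in $L^1$. It persists after integrating out $v_N$ and $v$. By the Cameron--Martin formula,
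\begin{equation}\label{LAN}
\TV\big((I+U)z,z\big)\to\TV\Big(B+\int_0^\cdot v,\,B\Big).
\end{equation}
Expanding the square also shows that
\begin{equation}\label{energy}
(2N)^{-1/2}\big(|(I+U)z|^2-N\big)\ \text{ converges in law to }\ B(1)+\int_0^1v.
\end{equation}

\medskip
\noindent{\bf $\bullet$ The limit $K\to\infty$.} Since $\int_{|\lambda|>K}|\lambda|^{2\beta-2}d\lambda\to0$, the covariance kernel of $v$ converges in $L^2([0,1]^2)$ to
\[
2a_2^2\Lambda c_G|x-y|^{-\beta}=\varsigma^2H(2H-1)|x-y|^{2H-2}.
\]
This is the covariance kernel of the generalized derivative of $\varsigma B^H$. Integrate a smooth orthonormal basis of $L^2[0,1]$ against $B+\int_0^\cdot v$ and against $B+\varsigma B^H$. Apply \eqref{gaussTV} to the first $n$ coordinates and let $n\to\infty$. It follows that $\TV(B+\int_0^\cdot v,\,B+\varsigma B^H)\to0$ as $K\to\infty$. Both assertions now follow from \eqref{Kerror} and \eqref{SV}--\eqref{energy}.\qed

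\subsection{Proof of Proposition \ref{prop:lower}}

Suppose, after passing to a subsequence, that $\Delta\to\infty$. Couple the vectors so that $P(W=Z')\ge\eta$. This property survives the deletion of coordinates, so we may decrease $N$. Constants may now depend on $\eta$.

By Lemma \ref{lem:kernel}, $\Cov W\le CI$. For every unit vector $x$, Chebyshev's inequality then gives $P(|x\cdot Z'|\le C)\ge\eta/2$. Since $Z'$ is Gaussian,
\begin{equation}\label{covZ}
\Cov Z'\le CI.
\end{equation}

\medskip
\noindent{\bf $\bullet$ Case (b) with $\beta<1/2$.} Here $\Delta$ is of order $(\ep^2N^{1-\beta})^2$. Fix any $\Lambda>0$, and decrease $N$ so that $\ep^2N^{1-\beta}\to\Lambda$. By \eqref{covZ}, $\Var\Psi_0(Z')\le C$, with $C$ independent of $\Lambda$. Hence $\Psi_0(W)$ lies with probability at least $\eta/2$ in an interval whose length is bounded independently of $j_1$ and $\Lambda$. For large $\Lambda$, this contradicts the convergence to $\mathcal N(0,1+\varsigma^2)$ in Proposition \ref{prop:crit}.

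\medskip
\noindent{\bf $\bullet$ Concentration in the other cases.} Take $q=1$ in cases (a) and (b). In case (c), take an admissible $q>2-2\beta$, which exists because $2\beta(1-\beta)<1$. Replace $N$ by $\min\{N,\lfloor\ep^{-2q/(1-\beta)}\rfloor\}$. In all the remaining cases we still have $\Delta\to\infty$, and now $\ep^{2q}N^{1-\beta}\le1$.

We have
\[
\la DW_k,DW_l\ra=\iint\psi^k(s)\psi^l(t)\,r(s-t)A'(G_s)A'(G_t)\,ds\,dt.
\]
For $k\ne l$, replace $r(s-t)$ by $r(k-l)$. By \eqref{osc}, the error is $O(w(k-l))$ in every $L^p$. Since $\int\psi=0$, Lemma \ref{lem:fluct}(ii) gives $\int\psi^k(s)A'(G_s)ds\preceq\ep^q$. Therefore, for all $k$ and $l$,
\[
\|\la DW_k,DW_l\ra\|_p\le C_p\big(w(k-l)+\ep^{2q}\la k-l\ra^{-\beta}\big),
\]
and the right side has bounded row sums. By \eqref{meyer}, H\"older's inequality and Schur's test, every polynomial $\Psi$ satisfies
\begin{equation}\label{poinc}
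\|\Psi(Y)-\E\Psi(Y)\|_p^2\le C_p\sum_k\|\partial_k\Psi(Y)\|_{2p}^2\qquad(p\ge2)
\end{equation}
for $Y=W$. The same argument applies to $Y=W^*=(W+\widetilde W)/\sqrt2$, where $\widetilde W$ is an independent copy of $W$. By \eqref{meyer} and \eqref{covZ}, the bound also holds for $Y=Z'$. The coordinates of all three vectors have bounded moments of every order.

Write $\mathrm{sd}$ for the standard deviation. On $\{W=Z'\}$, the variable $\Psi(W)-\Psi(Z')$ vanishes, and so its variance is at least $\eta$ times its squared mean. Thus
\begin{equation}\label{couple}
|\E\Psi(W)-\E\Psi(Z')|\le\eta^{-1/2}\big(\mathrm{sd}\,\Psi(W)+\mathrm{sd}\,\Psi(Z')\big).
\end{equation}
Take two independent copies of the coupling and form their normalized sum. This couples $W^*$ with a vector distributed as $Z'$, with agreement probability at least $\eta^2$. Applying \eqref{couple} to both couplings gives
\begin{equation}\label{compare}
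|\E\Psi(W)-\E\Psi(W^*)|\le C\max_{Y\in\{W,W^*,Z'\}}\mathrm{sd}\,\Psi(Y).
\end{equation}
The cumulants of order $n$ of $W^*$ are $2^{1-n/2}$ times those of $W$.

\medskip
\noindent{\bf $\bullet$ Case (a).} Take $\Psi(x)=\sum_kx_k^3$. By Lemma \ref{lem:cum}, the left side of \eqref{compare} is at least $cN\ep$. By \eqref{poinc}, the right side is at most $C\sqrt N$. Hence $\Delta\le C$, a contradiction.

\medskip
\noindent{\bf $\bullet$ Case (b) with $\beta\ge1/2$, and case (c).} Let $\gamma(n)=|n|^{-\beta}1_{\{n_0\le|n|<N\}}$ in case (b), and $\gamma(n)=1_{\{n=0\}}$ in case (c). Write $|\gamma|$ for the $\ell^2$ norm. With $\sigma_W^2=\E W_1^2$, put
\[
\Psi_k(x)=\sum_l\gamma(k-l)(x_l^2-\sigma_W^2),\qquad\Psi(x)=\sum_k(x_k^2-\sigma_W^2)\Psi_k(x).
\]
By \eqref{poinc}, $\|\Psi_k(Y)-\E\Psi_k(Y)\|_p\le C_p|\gamma|$ for each of the three vectors $Y$. The mean $\E\Psi_k(Y)$ vanishes for $W$ and $W^*$, and by \eqref{couple} it is $O(|\gamma|)$ for $Z'$. Since $\partial_k\Psi=4x_k\Psi_k$, another use of \eqref{poinc} bounds the right side of \eqref{compare} by $C\sqrt N|\gamma|$. By Lemma \ref{lem:cum}, and because $N\to\infty$, the left side is
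\[
\frac12\Big|\sum_{k,l}\gamma(k-l)\cum(W_k,W_k,W_l,W_l)\Big|\ge c\,\ep^2N|\gamma|^2.
\]
Hence $\ep^4N|\gamma|^2\le C$. This quantity is of order $\Delta$, which is again a contradiction.\qed

\appendix

\section{Proof of Lemma \ref{lem:kernel}}

The first estimate follows by splitting the integral at $|s|=|t|/2$. Next, let $\varrho$ be a function such that $\int_{-1}^1|\varrho|\le C$, and such that $|\varrho(s)|\le C$ and $|\varrho'(s)|\le Cw(s)$ for $|s|\ge1/2$. Let $|t|\ge1$. For $|s|\le|t|/2$, we have $|\varrho(t-s)-\varrho(t)|\le C|s|w(t)$. For $|s|>|t|/2$, we have $\la s\ra^{-4}\le C\la t\ra^{-2}\la s\ra^{-2}$. Hence $\varrho$ satisfies \eqref{osc}. As $\psi$ and $\psi\star\psi$ have integral zero,
\[
|\psi\star\varrho|+|\psi\star\psi\star\varrho|\le Cw.
\]
The choice $\varrho=r$ gives \eqref{osc} and the upper bounds for $g$ and $\Sigma_0$.

The entries of $\Cov W-\Sigma_0$ are $\psi\star\psi\star\tilde r(k-l)$, where $\tilde r=\ep^{-2}\sum_{n\ge2}C_{A,n}^2(\ep^2r)^n$. Since $\sum_nnC_{A,n}^2<\infty$, we have $|\tilde r|\le C\ep^2r^2$ and $|\tilde r'|\le C\ep^2|rr'|$. So we may also take $\varrho=\tilde r/\tau$.

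Finally, the sequence $(\xi_k)$ has spectral density $\sum_n(\hat\psi^2f)(\lambda+2\pi n)$ on $[-\pi,\pi]$. By Assumption \ref{as:psi} and compactness, a finite partial sum of $\sum_n\hat\psi(\lambda+2\pi n)^2$ is bounded below there. On any fixed bounded set, $f\ge c$ for large $L$. Hence $\Sigma_0\ge c_0I$.\qed

\section{Proof of Lemma \ref{lem:cum}}

We use the tree formula of Brydges--Kennedy and Abdesselam--Rivasseau \cite{BrK,AR}. For a centered Gaussian vector $(x_1,\dots,x_n)$ with unit variances and covariances $R_{ii'}$, it states that
\[
\cum\big(A(x_1),\dots,A(x_n)\big)=\sum_{\mathcal T}\ \prod_{\{i,i'\}\in\mathcal T}R_{ii'}\int_{[0,1]^{\mathcal T}}\E_y\prod_{i=1}^nA^{(d_i)}(x_i)\,dy.
\]
Here $\mathcal T$ runs over the trees on $\{1,\dots,n\}$, and $d_i$ is the degree of $i$. Under $\E_y$ the variances are one, and $R_{ii'}$ is multiplied by the smallest $y_e$ on the path from $i$ to $i'$. Consequently,
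\begin{equation}\label{tree}
\ep^{2-n}\cum(W_{k_1},\dots,W_{k_n})=\sum_{\mathcal T}\int\prod_i\psi^{k_i}(s_i)\prod_{\{i,i'\}\in\mathcal T}r(s_i-s_{i'})\ \Xi_{\mathcal T}(s)\,ds,
\end{equation}
where $\Xi_{\mathcal T}$ is uniformly bounded and tends to $\prod_ia_{d_i}$ when all the correlations $\ep^2r(s_i-s_{i'})$, $i\neq i'$, tend to zero. Bound $|r|$ by $C|\cdot|^{-\beta}$ and integrate the leaves one at a time with Lemma \ref{lem:kernel}. This gives a majorant, independent of $L$, whose integral is at most $C\prod_{\{i,i'\}\in\mathcal T}\la k_i-k_{i'}\ra^{-\beta}$.

Put $g_\infty=\psi\star c_G|\cdot|^{-\beta}$ and
\[
I_d=\int\psi\,g_\infty^d=C_G(0)^d\int_{\R^d}\hat\psi(\lambda_1+\dots+\lambda_d)\prod_{i=1}^d\hat\psi(\lambda_i)|\lambda_i|^{\beta-1}d\lambda.
\]
Since $\hat\psi\ge0$, we have $I_1>0$. Points near $(\lambda,\lambda,-\lambda)$ with $\lambda\in\mathcal B$ show that $I_3>0$. Also, $I_2>0$ if $\mathcal B$ is not sum-free.

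When all $k_i$ are equal, dominated convergence applies in \eqref{tree}. For $n=3$, the limit is $3a_2I_2$, which proves case (a). For $n=4$ and $a_2=0$, only the four stars contribute. The limit is $4a_3I_3$, which proves case (c).

For case (b), take $(k_1,\dots,k_4)=(0,0,m,m)$, and let $L$ and $m$ tend to infinity in an arbitrary way. Trees with at least two edges between $\{1,2\}$ and $\{3,4\}$ contribute $O(m^{-2\beta})$. The other four trees are paths that consist of $\{1,2\}$, $\{3,4\}$ and one connecting edge. By \eqref{osc}, the factor of that edge can be replaced by $r(m)\sim c_Gm^{-\beta}$ with error $O(w(m))$. After translating $s_3$ and $s_4$ by $m$, dominated convergence gives
\[
m^\beta\ep^{-2}\cum(W_0,W_0,W_m,W_m)\to4c_Ga_2^2I_1^2>0.
\]
This proves case (b).\qed

\section{Proof of Lemma \ref{lem:fluct}}

Let $e^i_s$ represent $G^i_s$. For $a\ge1$, $D^aF$ is a finite sum of terms
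\[
\int\kappa(s)\,\Xi(s)\,e^{i_1}_{s_{i_1}}\otimes\dots\otimes e^{i_a}_{s_{i_a}}\,ds,
\]
where $\Xi(s)$ is a product of derivatives of the $A_i$, evaluated at $G^i_{s_i}$, and has bounded moments of every order. The squared norm of such a term is
\[
\iint\kappa(s)\kappa(t)\,\Xi(s)\Xi(t)\prod_{b=1}^a\ep^2r(s_{i_b}-t_{i_b})\,ds\,dt.
\]
Every factor of the product has modulus at most one. Keep only the first factor and apply Minkowski's inequality in $L^{p/2}$. This gives $\|D^aF\|_p\le C\ep\sum_i[\kappa_i]_1$, and (i) follows from \eqref{meyer}.

For (ii), we have $|\ep^2r|^a\le|\ep^2r|^q$ when $a\ge d$, so that $\|D^aF\|_p\le C\ep^q[\kappa]_q$ for these $a$. For $0\le a<d$, $\E D^aF=0$, and \eqref{meyer} gives $\|D^aF\|_p\le C\|D^{a+1}F\|_p$.\qed

\section{Proof of Lemma \ref{lem:ibp}}

With $\vartheta$ as in Section \ref{sec:proof}, put $\widetilde M=\vartheta(Q)M$ and $J=\Sigma_0+\widetilde M$. By \eqref{Q}, $\|J^{-1}\|_{\mathrm{op}}\le2/c_0$ everywhere, and $J=\Sigma_0+M$ on $\{Q\le1/2\}$.

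Write $u=(u_k)_{k\le N}$, with $u_k\in(\R^N)^{\otimes(i-1)}$. Put $v=J^{-1}u$ and
\[
\mathcal Ru=\delta\Big(\sum_lh_l\otimes v_l\Big)=\sum_l\big(\xi_lv_l-\la Dv_l,h_l\ra\big).
\]
By the locality of $D$, $\mathcal Ru$ also vanishes on $\{Q>1/2\}$. The directions $h_l\in\Pi\mathfrak H$ leave $\zeta$ and $z$ unchanged. Gaussian integration by parts in these directions and \eqref{M} therefore give
\[
\E\la\nabla^i\varphi(W),u\ra=\E\la\nabla^{i-1}\varphi(W),\mathcal Ru\ra=\dots=\E[\varphi(W)\,\mathcal R^iu].
\]

To bound $\mathcal R$, put
\[
\Theta=\max_{1\le a\le3}\ \max_{k,l\le N}\frac{|D^a\widetilde M_{kl}|}{w(k-l)}.
\]
Since $\widetilde M_{kl}\preceq\ep w(k-l)$, we have $\E\Theta^p\le C_pN^2\ep^p\le C_p$ for $p\ge8$. For elements $x_l$ of any Hilbert space and $1\le a\le3$, Schur's test gives
\[
\sum_k\Big|\sum_lD^a\widetilde M_{kl}\otimes x_l\Big|^2\le C\Theta^2\sum_l|x_l|^2.
\]
Differentiating $Jv=u$, we obtain by induction $|D^av|\le C(1+\Theta)^a\sum_{b\le a}|D^bu|$ for $a\le3$. The map $x\mapsto\sum_lx_lh_l$ has norm $\|\Sigma_0\|_{\mathrm{op}}^{1/2}\le C$. Hence \eqref{meyer} and H\"older's inequality give
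\[
\|\mathcal Ru\|_{a-1,p}\le C_p\|u\|_{a,2p}\qquad(1\le a\le3).
\]
It follows that $\|\mathcal R^iu\|_2\le C\|u\|_{3,16}\le C\|u\|_*$, where the last step is Minkowski's inequality. This proves the bound for $W$. For $\xi+\theta(W-\xi)$, replace $\widetilde M$ by $\theta\widetilde M$ and keep the same $Q$.\qed

\end{document}
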